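# Sharp Limits of Convex Adversarial Training for Two-layer ReLU Networks: Tightness and Collapse on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training of ReLU networks is a non-convex min-max problem. Bai, Gautam, and Sojoudi replace it with a convex program by requiring each neuron to keep its sign on the $\ell_\infty$ box of radius $\epsilon$ around every training point. Their program gives an upper bound, but comes with no estimate of the gap. We determine its asymptotic value on $n$ Gaussian inputs in dimension $d$, for every label distribution, in the regimes $\epsilon\sqrt d\to0$ and $\epsilon\sqrt d\to\infty$. For sufficiently many samples, it behaves as non-adversarial training with an explicit cap on the $\ell_1/\ell_2$ ratio of each neuron. Two thresholds follow, both with exact constants. For $n\gg d$, the bound is tight up to the radius $\sqrt{\pi d/2}\,\log(n/d)/n$, and beyond it fails even on linearly separable data. At a second radius, every bias-free feasible network becomes zero. This radius changes form at $d=n^{2/3}$, and is at most $n^{-1/3+o(1)}$ for every polynomial dimension. The sampled version of the program already collapses at a radius of order $\sqrt d/n$, even with exponentially many draws. We also give a size lower bound for deep networks under the same constraint.

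## 1. Introduction

Pilanci and Ergen [3] showed that training a wide one-hidden-layer ReLU network with weight decay is equivalent to a convex program. Bai, Gautam, and Sojoudi [1], extending their work with Gai [2], carried this idea over to adversarial training. Their constraints make the network affine on each perturbation box, so the inner maximization has a closed form. The result is an upper bound on the adversarial objective [1, Theorem 4.1], and they observe that the gap diminishes as $\epsilon\to0$.

This leaves three questions:

- **Tightness:** How small must $\epsilon$ be, in terms of $n$ and $d$, for the gap to vanish?
- **Feasibility:** Which networks remain available at larger radii?
- **Sampling:** How much more is lost by sampling the activation patterns, as is done in practice?

We answer these questions for Gaussian inputs. The thresholds are collected in Table 1. All of them tend to zero as the number of samples grows.

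**Table 1.** Critical radii as $d\to\infty$. Collapse means that zero is the only feasible point of the bias-free program.

| Event | Critical radius | Range |
|---|---|---|
| Sampled program collapses | $\Theta(\sqrt d/n)$ | $d\ll n$ |
| Full program ceases to be tight | $\sqrt{\pi d/2}\,\log(n/d)/n$ | $d\ll n$ |
| Full program collapses | $\sqrt{\pi/2}\,(d/n)\log(n/d^{3/2})$ | $d\ll n^{2/3}$ |
| Full program collapses | $\big(\frac{4\sqrt{2\pi}}{9n}\log(d/n^{2/3})\big)^{1/3}$ | $d\gg n^{2/3}$, $\log d\ll n$ |

Earlier guarantees concern other programs. Kim and Pilanci [4] bound the loss from pattern sampling in standard training on Gaussian data. Kuelbs, Lall, and Pilanci [5] give an exact convex formulation of adversarial training for polynomial activations. For ReLU networks, they implement the program of [1] with penalties.

The closest mathematical work concerns margins. Chinot et al. [6] and Stojanovic, Donhauser, and Yang [7] study the maximum $\ell_1$-margin classifier for labels generated by a given hyperplane. The exponent $-1/3$ is due to this line of work, and our construction in Appendix B.5 follows the approach of [7]. The program of [1], however, may use any activation pattern, including one chosen after seeing the data. We therefore need a matching converse over all patterns simultaneously, and a different construction when $d\ll n^{2/3}$.

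The Euclidean version of this label-free margin problem is the furthest hyperplane problem of Karnin et al. [8], whose upper and lower bounds for random points do not match. Montanari and Zhou [9] bound the possible laws of projections of Gaussian data at a fixed ratio $n/d$. Their outer bound, like our converse, treats a coarse part of the direction by entropy and the remainder separately.

Our contributions are:

- A characterization of the feasible neurons, with exact constants (Section 2);
- The asymptotic optimal value, and the tightness and collapse thresholds (Section 3);
- Lower bounds for the sampled algorithm and for deep networks (Section 4; Appendix A).

### 1.1 Notations

The pairs $(x_k,y_k)$, $k\in[n]$, are i.i.d., with $x_k\sim\mathcal N(0,I_d)$ and $y_k\in\{-1,1\}$. The conditional law of the label is arbitrary and may depend on $n$. The matrix $X$ has rows $x_k^\top$. A network and its cost are
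$$f(x)=\sum_j\alpha_j(u_j^\top x+b_j)_+,\qquad \|f\|=\sum_j|\alpha_j|\,\|(u_j,b_j)\|_2 .$$
The width is finite but unrestricted. After optimal rescaling of the weights, weight decay equals $\beta\|f\|$. Unless specified, results hold both with biases and in the bias-free model, where all $b_j=0$.

We fix $\beta>0$ and a convex Lipschitz loss $\ell:\mathbb R\to[0,\infty)$. This covers the hinge and cross-entropy losses of [1]. We write $B_p$ for the unit $\ell_p$ ball, $\zeta$ for a standard normal variable, and $\varphi$ for its density. Limits are taken as $n\to\infty$, with $d$ and $\epsilon$ depending on $n$. The abbreviation w.h.p. means with probability tending to one.

## 2. The Feasible Neurons

### 2.1 Prior Work – Convex Adversarial Training

The adversarial training problem is
$$p_{\rm adv}=\inf_f\ \frac1n\sum_{k=1}^n\max_{\|\xi\|_\infty\le\epsilon}\ell\big(y_kf(x_k+\xi)\big)+\beta\|f\|. \tag{2.1}$$
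The convex program of [1, Theorem 4.1 and Corollary 4.2] has variables $v_i,w_i$ for each diagonal activation pattern $D_i$. It minimizes the same objective over $f(x)=\sum_i[(v_i^\top x)_+-(w_i^\top x)_+]$, subject to
$$(2D_i-I_n)Xv_i\ge\epsilon\|v_i\|_1,\qquad (2D_i-I_n)Xw_i\ge\epsilon\|w_i\|_1. \tag{2.2}$$
Biases are included through an unperturbed column of ones. We denote the optimal value by $p_{\rm cvx}$.

Call a neuron $(u,b)$ **stable** if
$$|u^\top x_k+b|\ge\epsilon\|u\|_1\qquad\text{for all }k\in[n].$$
Stable neurons with the same pattern and output sign can be merged. This leaves the network unchanged on the boxes and does not increase its cost. Hence $p_{\rm cvx}$ is the infimum in (2.1) over networks of stable neurons. In particular, $p_{\rm adv}\le p_{\rm cvx}\le\ell(0)$, and $p_{\rm cvx}$ is nondecreasing in $\epsilon$.

### 2.2 Stability as a Cap on the $\ell_1/\ell_2$ Ratio

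Let $\kappa=\epsilon\sqrt d$, and define
$$\Lambda=\begin{cases}\sqrt{\dfrac\pi2}\,\dfrac{d\log(1/\kappa)}{n\epsilon}&\text{if }\kappa\to0\quad\text{(Regime I)},\\[3mm] \dfrac{4\sqrt{2\pi}}9\,\dfrac{\log(\kappa^2)}{n\epsilon^3}&\text{if }\kappa\to\infty\quad\text{(Regime II)},\end{cases}\qquad\qquad \Lambda_b=\Lambda e^{b^2/2}.$$

**Assumption A.** One of the two regimes holds, $d\to\infty$, $\epsilon\to0$, and $\epsilon\Lambda\to0$.

The last condition is a lower bound on the sample size. The following theorem shows that, up to a vanishing Euclidean error, the stable directions are the unit vectors of $\ell_1$ norm at most $\Lambda_b$.

**Theorem 2.1.** *Under Assumption A, fix $\eta\in(0,1)$ and $M\ge0$.*

*(a) W.h.p., for every stable $(u,b)$ with $\|u\|_2=1$ and $|b|\le M$, there is a unit vector $\bar u$ with*
$$\|u-\bar u\|_2\le\eta,\qquad\|\bar u\|_1\le(1+\eta)\Lambda_b.$$

*(b) Let $(\bar u,b)$ be deterministic, with $\|\bar u\|_2=1$, $|b|\le M$, and $\|\bar u\|_1\le(1-\eta)\Lambda_b$. W.h.p., there is a stable $(u,b)$ with*
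$$\|u-\bar u\|_2+\epsilon\|u\|_1\le\eta .$$
*The failure probability tends to zero uniformly in $(\bar u,b)$.*

The proof occupies Appendices B.1–B.5. Informally, a neuron becomes stable once a small correction clears all samples from a slab around its hyperplane. The correction raises $\|u\|_1$, which in turn widens the slab to be cleared. In Regime I, the best correction is dense and is selected from exponentially many candidates. In Regime II, it is sparse, and at the threshold it takes two thirds of the $\ell_1$ norm.

## 3. The Optimal Value

Consider the non-adversarial population problem
$$q(A)=\inf_f\ \mathbb E\,\ell(yf(x))+\beta\|f\|,$$
where every neuron with $u\ne0$ must satisfy the cap
$$\|u\|_1\le A\|u\|_2\exp\big(b^2/(2\|u\|_2^2)\big).$$
The cap is vacuous for $A\ge\sqrt d$. Without biases, it excludes every nonzero neuron for $A<1$.

**Theorem 3.1.** *Under Assumption A, for every label distribution and every fixed $\eta\in(0,1)$, w.h.p.*
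$$q\big((1+\eta)\Lambda\big)-\eta\ \le\ p_{\rm cvx}\ \le\ q\big((1-\eta)\Lambda\big)+\eta .$$

We prove Theorem 3.1 in Appendix B.6 and its two corollaries in Appendix B.7. The corollaries correspond to $\Lambda=\sqrt d$ and $\Lambda=1$.

### 3.1 The Tightness Threshold

Define
$$\epsilon_{\rm tight}=\sqrt{\frac{\pi d}2}\,\frac{\log(n/d)}n,\qquad V(\beta)=\min_{s\ge0}\ \mathbb E(1-s|\zeta|)_++2\beta s .$$
Differentiating in $s$ gives $V(\beta)=\mathbb P\{\varphi(\zeta)>\varphi(0)-\beta\}$. Thus $V$ increases strictly until it reaches $1$ at $\beta=1/\sqrt{2\pi}$, and $V(\beta)\sim c\sqrt\beta$ as $\beta\to0$.

**Corollary 3.2.** *Let $d\to\infty$ and $n/d\to\infty$. The following limits hold in probability.*

*(a) If $\epsilon\le t\,\epsilon_{\rm tight}$ for a fixed $t<1$, then $p_{\rm cvx}-p_{\rm adv}\to0$ for every label distribution.*

*For the remaining parts, take the hinge loss and $y=\operatorname{sgn}(\mathbf 1^\top x)$.*

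*(b) Let $\epsilon=t\,\epsilon_{\rm tight}$ for a fixed $t>1$. Without biases, $p_{\rm adv}\to V(\beta)$ and $p_{\rm cvx}\to V(t\beta)$. With biases, the gap is w.h.p. bounded away from zero for every sufficiently small $\beta$.*

*(c) If $\epsilon_{\rm tight}\ll\epsilon\ll d^{-1/2}$, then $p_{\rm cvx}\to1$, while $p_{\rm adv}\le V(\beta)+o(1)$.*

In the bias-free case of (b), the constraints multiply the weight decay by exactly $\epsilon/\epsilon_{\rm tight}$. In (c), the convex program is asymptotically no better than the zero network, although two neurons attain $V(\beta)$. Since $\beta$ is arbitrary, the upper bound of [1] admits no constant-factor guarantee, even on linearly separable Gaussian data.

### 3.2 The Collapse Threshold

The bias-free program has a nonzero feasible point exactly when $\epsilon$ is at most
$$\epsilon_{\max}(X)=\max_{u\ne0}\min_k\frac{|u^\top x_k|}{\|u\|_1}.$$

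**Corollary 3.3.** *Let $d\to\infty$ and $\log d=o(n)$. Then $\epsilon_{\max}(X)/\epsilon_0\to1$ in probability, where*
$$\epsilon_0=\begin{cases}\sqrt{\dfrac\pi2}\,\dfrac dn\log\dfrac n{d^{3/2}}&\text{if }d\ll n^{2/3},\\[3mm]\left(\dfrac{4\sqrt{2\pi}}{9n}\log\dfrac d{n^{2/3}}\right)^{1/3}&\text{if }d\gg n^{2/3}.\end{cases}$$
*With biases and $\epsilon\gg\epsilon_0$, the value $p_{\rm cvx}$ is within $o(1)$, in probability, of that of the best constant classifier, $\min_c\mathbb E\,\ell(yc)+\beta|c|$.*

The first statement does not involve the loss, the labels, or $\beta$. It also shows that raising the dimension beyond $n^{2/3}$ gains only a logarithmic factor in the radius.

## 4. The Practical Algorithm

The algorithm of [1, Section 4.3] keeps only sampled patterns in (2.2). Each draw has the form
$$\sigma_k=\operatorname{sgn}\big((x_k+\epsilon r_k)^\top a\big),\qquad k\in[n],$$
where $a\sim\mathcal N(0,I_d)$ and the $r_k$ are zero or random sign vectors, all independent of $X$.

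**Theorem 4.1.** *Consider the bias-free model. There are absolute constants $C,c>0$ such that, if $n\ge Cd$ and $\epsilon\ge C\sqrt d/n$, then the program built from $N$ draws has only the zero feasible point with probability at least $1-CNe^{-cd}$.*

*Conversely, if $n\ge d\to\infty$ and $\epsilon=o(\sqrt d/n)$, then one unperturbed draw admits a nonzero feasible point w.h.p.*

The proof is in Appendix B.8. Take $C\sqrt d/n\le\epsilon\le\epsilon_{\rm tight}/2$ and the labels of Corollary 3.2. The full program then has value $V(\beta)+o(1)$, whereas $e^{o(d)}$ draws give value $1$. A guarantee of the kind in [1, Theorem 2.2], that one further draw is unlikely to help, holds here simply because no draw helps. Such a guarantee therefore does not imply near-optimality in adversarial training.

## 5. Concluding Remarks

On Gaussian data, the constraints that make adversarial training convex act as a sparsity cap that tightens with the sample size. This cap determines where the upper bound of [1] stops being tight and where it becomes trivial. Neither a better solver nor more activation patterns can move these two thresholds.

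We have not determined the constant at the crossover $\epsilon\sqrt d\asymp1$, and our proofs use Gaussianity. The lower bounds do not cover methods that tolerate unstable neurons, such as penalized implementations.

## Appendix A. Extending the Lower Bound to Deeper Networks

The authors of [1] propose applying their constraints to deeper architectures. The next result shows that such a network needs on the order of $\epsilon n/(d\log n)$ neurons to differ appreciably from an affine function. Like the law of robustness [17], it combines isoperimetry with a parameter count, but it needs no label noise.

**Theorem A.1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $m\ge1$, $0<\epsilon\le1$, and $\tau=Cmd\log n/(\epsilon n)<1/3$. With probability at least $1-1/n$, every feedforward ReLU network with $m$ hidden neurons, none of whose pre-activations takes both signs on any one box, is affine on a polyhedron of Gaussian measure at least $1-\tau$.*

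*Proof.* Let $\mu$ be the Gaussian measure and $\Phi$ the normal distribution function. For a nonempty intersection $Q$ of at most $m$ open halfspaces, put $Q^-=\{x:x+\epsilon B_\infty\subseteq\overline Q\}$. This is an intersection of at most $m$ closed halfspaces. Gaussian isoperimetry gives $\mu(Q^-)\le\Phi(\Phi^{-1}(\mu(Q))-\epsilon)$, so
$$\mu(Q\setminus Q^-)\ge c\epsilon\min\{\mu(Q),1-\mu(Q)\}.$$
Call $Q$ good if $Q\setminus Q^-$ contains no sample. The sets $Q\setminus Q^-$ pick out at most $n^{O(md)}$ subsets of $2n$ points. By (B.4) below, with probability at least $1-1/n$, every good $Q$ has measure at most $\tau$ or at least $1-\tau$.

Start from $Q=\mathbb R^d$ and process the neurons in topological order. Suppose that $Q$ is good, that $\mu(Q)\ge1-\tau$, and that all earlier neurons are affine on $Q$. The next pre-activation is then affine on $\overline Q$. If it is constant, keep $Q$. Otherwise its sign divides $Q$ into at most two open polyhedra, which are good because it does not change sign on a box. One of them has measure at least $(1-\tau)/2>\tau$, and hence at least $1-\tau$. Continue with that one. $\square$

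## Appendix B. Proofs

Write $\lambda=\log(1/\kappa)$ in Regime I and $L=\log(\kappa^2)$ in Regime II. Each tends to infinity in its regime, and
$$\Lambda_b=\frac{d\lambda}{2\varphi(b)n\epsilon}\quad\text{(I)},\qquad\Lambda_b=\frac{4L}{9\varphi(b)n\epsilon^3}\quad\text{(II)}.$$
In B.1–B.7, inequalities are asserted for large $n$, and the constants $C,c$ may depend on the fixed parameters.

### B.1 Preliminaries

Throughout, $g$ and $h$ are independent standard Gaussian vectors. We use Gaussian concentration, Chernoff bounds, symmetrization, and contraction in their usual forms [14].

Uniformly over $|b|\le M$, as $\gamma\to0$,
$$\mathbb P\{|\zeta+b|<\gamma\}\sim2\varphi(b)\gamma,\qquad\Psi(\gamma,b):=\mathbb E(\gamma-|\zeta+b|)_+^2\sim\tfrac23\varphi(b)\gamma^3. \tag{B.1}$$
For every $\tau\ge0$,
$$|h^\top w|\le\tau\|w\|_1+\|w\|_2\,\|(|h|-\tau)_+\|_2,\qquad\mathbb E(|\zeta|-\tau)_+^2\le e^{-\tau^2/2}. \tag{B.2}$$
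In Regime II, the choice $\tau=\sqrt{2L}$ gives
$$\mathbb E\sup_{w\in aB_1\cap rB_2}h^\top w\le a\sqrt{2L}+r/\epsilon. \tag{B.3}$$

We also use three published inequalities.

*Relative deviations [13].* Suppose a class $\mathcal A$ picks out at most $K$ subsets of any $2n$ points. The empirical measure $\mu_n$ of $n$ i.i.d. samples from $\mu$ satisfies
$$\mathbb P\{\exists A\in\mathcal A:\ \mu(A)-\mu_n(A)>t\sqrt{\mu(A)}\}\le4Ke^{-nt^2/4}. \tag{B.4}$$

*Bousquet's inequality [12].* Let $Y=\max_F\sum_kF(x_k)$, where $F$ ranges over finitely many centered functions with $|F|\le1$ and variance at most $\sigma^2$. Then
$$\mathbb P\big\{Y\ge\mathbb EY+\sqrt{2t(n\sigma^2+2\mathbb EY)}+t/3\big\}\le e^{-t}. \tag{B.5}$$

*Gordon's inequality [10, 11].* Let $G$ be a standard Gaussian matrix, and let $a_s,c_t,\psi_{s,t}$ be continuous on compact index sets. For every real $z$,
$$\mathbb P\Big\{\min_s\max_t\,(c_t^\top Ga_s+\psi_{s,t})<z\Big\}\le2\,\mathbb P\Big\{\min_s\max_t\,(\|a_s\|_2\,g^\top c_t+\|c_t\|_2\,h^\top a_s+\psi_{s,t})\le z\Big\}.$$

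**Lemma B.1.** *Let $A\in\mathbb R^{n\times p}$ be standard Gaussian.*

*(i) For closed $K\subseteq\mathbb R^p\times\mathbb R^n$,*
$$\mathbb P\{\exists(w,c)\in K:Aw+c=0\}\le2\,\mathbb P\big\{\exists(w,c)\in K:\big\|\,\|w\|_2\,g+c\,\big\|_2\le h^\top w\big\}.$$

*(ii) For nonempty compact convex $W\subseteq\mathbb R^p$ and $v\in\mathbb R^n$,*
$$\mathbb P\{\text{no }w\in W\text{ has }Aw\ge v\}\le2\,\mathbb P\big\{\forall w\in W:h^\top w\le\|(v-\|w\|_2\,g)_+\|_2\big\}.$$

*Proof.* For (i) with $K$ compact, apply Gordon's inequality to $\min_K\max_{\|t\|_2=1}t^\top(Aw+c)$, let $z\downarrow0$, and replace $h$ by $-h$. A closed $K$ is an increasing union of compact sets.

For (ii), infeasibility gives, by separation, a unit vector $s\ge0$ with $\max_Ws^\top(Aw-v)<0$. Apply Gordon's inequality to the minimum over such $s$, and use $s^\top(v-\|w\|_2g)\le\|(v-\|w\|_2g)_+\|_2$. $\square$

**Lemma B.2.** *Under Assumption A, $\mathbb E\sup\{h^\top u:u\in\epsilon^{-1}B_1\cap B_2\}=o(\sqrt n)$. Moreover, w.h.p. every stable neuron satisfies $\epsilon\|u\|_1\le3\|(u,b)\|_2$.*

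*Proof.* In Regime I, both claims follow from $d=o(n)$ and $\kappa\to0$. In Regime II, the first follows from (B.3), because $\epsilon\Lambda\to0$ means $L/\epsilon^2=o(n)$.

For the second claim, use Chevet's inequality, $\mathbb E\sup_T\|Xu\|_2\le\sqrt n\sup_T\|u\|_2+\mathbb E\sup_Th^\top u$. With concentration, it shows that w.h.p. $\|Xu\|_2\le\sqrt n/2$ on $\epsilon^{-1}B_1\cap\frac13B_2$. A stable neuron with $1=\epsilon\|u\|_1>3\|(u,b)\|_2$ would give $\sqrt n\le\|Xu+b\mathbf 1\|_2\le\frac56\sqrt n$, a contradiction. $\square$

### B.2 Proof of Theorem 2.1(a) in Regime I

We show that $\bar u=u$ works. After rescaling, it suffices to show that w.h.p. there is no stable neuron in
$$T=\big\{(u,b):\ \|u\|_1=1,\ |b|\le M\|u\|_2,\ \|u\|_2^{-1}\ge(1+\eta)\Lambda_{b/\|u\|_2}\big\}.$$
We have $T\subseteq B_1\times[-M,M]$, $(\epsilon/\lambda)B_2\subseteq B_1$, and $\operatorname{vol}B_1\le(C/\sqrt d)^d\operatorname{vol}B_2$. A volume comparison therefore gives a Euclidean $(\epsilon/\lambda)$-net inside $T$ of size at most
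$$(C\lambda/\kappa)^d\,(C\lambda/\epsilon)=e^{(1+o(1))d\lambda}.$$

Fix a net point $(u_0,b_0)$, and let $(e,b')=(u_0,b_0)/\|u_0\|_2$. Define
$$I=\{k:\ |e^\top x_k+b'|<(1-\eta/4)(1+\eta)\epsilon\Lambda_{b'}\}.$$
By the definition of $T$, each $k\in I$ has $|u_0^\top x_k+b_0|<(1-\eta/4)\epsilon$. By (B.1), $|I|$ is binomial with a mean $\nu$ satisfying $(1+\eta/2)d\lambda\le\nu\le2d\lambda$. Hence
$$\mathbb P\{|I|\le d\}\le\exp\big(-\nu+d+d\log(\nu/d)\big)\le e^{-(1+\eta/3)d\lambda}.$$

Condition on $Xe$ with $|I|>d$. Let $H$ have rows $(x_k^\top,1)$ for the first $d$ indices of $I$. The components of these $x_k$ along $e$ are bounded by $M+1$, and their orthogonal components are still standard Gaussian. Consequently,
$$\mathbb P\{\|H\|_{\rm op}\ge\eta\lambda\sqrt d/4\}\le e^{-cd\lambda^2}.$$
Suppose a stable $(u,b)\in T$ lies within $\epsilon/\lambda$ of $(u_0,b_0)$. Every entry of $H(u-u_0,\,b-b_0)$ then has magnitude at least $\eta\epsilon/4$, which forces $\|H\|_{\rm op}\ge\eta\lambda\sqrt d/4$. A union bound over the net finishes the proof. $\square$

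### B.3 Proof of Theorem 2.1(b) in Regime I

We first find a slab that is nearly empty, and then empty it using reserved coordinates.

**Step 1: Candidates.** Reserve the $d'=\lceil d/\lambda+\sqrt d\rceil=o(d)$ coordinates on which $\bar u$ is smallest in magnitude. Set them to zero and normalize, obtaining $u_0$. Then $\|u_0-\bar u\|_2=o(1)$ and $S:=\|u_0\|_1\le(1+o(1))\|\bar u\|_1$. Put
$$\gamma=(1+\eta/2)\epsilon S,\qquad\gamma'=(1+\eta/4)\epsilon S,\qquad p=\mathbb P\{|\zeta+b|<\gamma\}.$$
Since $\gamma\le2\kappa\to0$, (B.1) gives
$$np\le-n\log(1-p)\le(1-\eta/3)d\lambda,\qquad n\gamma\le Cd\lambda. \tag{B.6}$$

Consider the unit vectors on the unreserved coordinates within distance $S/(\lambda\sqrt d)\le1/\lambda$ of $u_0$. Each has $\ell_1$ norm at most $(1+1/\lambda)S$. By volume, they include at least $(c/(\kappa\lambda^{13}))^{d-d'-1}$ vectors at mutual distance at least $\gamma\lambda^{12}$. Select such a set $U$ with $e^{(1-o(1))d\lambda}\le|U|\le e^{d\lambda}$.

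**Step 2: A nearly empty slab.** Let $N_u=\#\{k:|u^\top x_k+b|<\gamma\}$ and $Z=\min_{u\in U}N_u$. We claim that
$$Z\le d\lambda^{-4}\quad\text{w.h.p.} \tag{B.7}$$
By (B.6), the expected number of empty slabs, $|U|(1-p)^n$, tends to infinity. Two slabs at angle $\vartheta$ intersect in Gaussian measure at most $(2\gamma)^2/(2\pi\sin\vartheta)\le C\gamma\lambda^{-12}$. Both are therefore empty with probability at most $(1-p)^{2n}\exp(Cd\lambda^{-11})$. The second moment method yields
$$\mathbb P\{Z=0\}\ge\big(o(1)+\exp(Cd\lambda^{-11})\big)^{-1}.$$
If $d\le\lambda^{10}$, this proves (B.7).

Otherwise, it gives $\mathbb P\{Z=0\}>e^{-t}$ with $t=2d\lambda^{-10}$. Following an idea of Frieze [15], we strengthen this by concentration. Apply (B.5) to $Y=\max_u(np-N_u)=np-Z$, for which $n\sigma^2+2\mathbb EY\le3np\le3d\lambda$. The event $Z=0$ is the event $Y\ge\mathbb EY+\mathbb EZ$. Its probability exceeds $e^{-t}$, so
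$$\mathbb EZ\le\sqrt{6td\lambda}+t/3\le Cd\lambda^{-9/2}.$$
Markov's inequality gives (B.7).

In addition, w.h.p.
$$\#\{k:|u^\top x_k+b|<j\gamma\}\le Cjd\lambda\qquad\text{for all }u\in U\text{ and integers }j\ge1. \tag{B.8}$$
Indeed, each count is binomial with mean at most $jn\gamma$. For large $C$, it violates (B.8) with probability at most $e^{-2jd\lambda}$, and we sum over $u$ and $j$.

**Step 3: Emptying the slab.** Condition on unreserved columns satisfying (B.7) and (B.8). Let $u_1$ attain $Z$, and put $z_k=u_1^\top x_k+b$. Let $A$ consist of the reserved columns, with row $k$ multiplied by $\operatorname{sgn}z_k$. This matrix is standard Gaussian. Set $v_k=\gamma'-|z_k|$ and $\rho=\gamma/\lambda$.

An index with $|z_k|<\gamma$ contributes at most $2\gamma^2$ to $\mathbb E\|(v-\rho g)_+\|_2^2$. An index with $|z_k|\ge j\gamma$, $j\ge1$, has $v_k\le-j\eta\gamma/6$. By (B.2), it contributes at most $\rho^2e^{-cj^2\lambda^2}$. Thus
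$$\mathbb E\|(v-\rho g)_+\|_2^2\le2\rho^2d\lambda^{-2}+C\rho^2d\lambda\sum_{j\ge1}(j+1)e^{-cj^2\lambda^2}=o(\rho^2d').$$
The vector $w=\rho h/\|h\|_2$ has $h^\top w\ge\rho\sqrt{d'}/2$ w.h.p. By Markov's inequality and Lemma B.1(ii), w.h.p. some $w\in\rho B_2$ satisfies $Aw\ge v$.

The vector $u=u_1+w$ then has $|u^\top x_k+b|\ge\gamma'$ for every $k$. Moreover,
$$\epsilon\|u\|_1\le\epsilon\big((1+1/\lambda)S+\rho\sqrt d\big)=(1+o(1))\epsilon S\le\gamma'.$$
Hence $(u,b)$ is stable, and $\|u-\bar u\|_2+\epsilon\|u\|_1=o(1)$. The argument applies to every deterministic sequence $(\bar u,b)$, which gives uniformity. $\square$

### B.4 Proof of Theorem 2.1(a) in Regime II

Let $J\ge16$ be a large fixed integer and $\delta=1/J$. In this proof, $C$ and $c$ depend only on $M$, while $C_\delta$ and $c_\delta$ may also depend on $\delta$. Put $m_j=J^j\lfloor\delta^{2J+3}\epsilon^{-2}\rfloor$ for $0\le j\le2J$, so that $c_\delta\epsilon^{-2}\le m_j\le\delta^3\epsilon^{-2}\le d$.

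Consider a stable $(u,b)$ with $\|u\|_2=1$ and $|b|\le M$. Let $S\ge1$ be the largest integer power of $1+\delta$ not exceeding $\|u\|_1$, and put $\gamma=\epsilon S$. Then $|u^\top x_k+b|\ge\gamma$ for all $k$. By Lemma B.2, we may assume $\gamma\le C$. We may also assume $S\ge\Lambda$, since otherwise $\bar u=u$ works when $\delta\le\eta$.

**Step 1: Decomposition.** Rank the coordinates of $u$ by decreasing magnitude. The $J$ rank intervals $(m_{j-1},m_{j+1}]$ with $j$ odd are disjoint, so one of them carries $\ell_1$ mass at most $2\delta S$. Let $m=m_j$ for that interval. Form $u_0$ by keeping the $m$ largest coordinates and rounding them toward zero to multiples of $\delta S/m$. With $w=u-u_0$, we have $\|u\|_1=\|u_0\|_1+\|w\|_1$.

Coordinates ranked in $(m,Jm]$ have magnitude at most $4\delta S/m$ and total mass at most $2\delta S$. Later coordinates have magnitude at most $2\delta S/m$ and total mass at most $2S$. Including the rounding error gives $\|w\|_2^2\le(8\delta^2+4\delta+\delta^2)S^2/m$. Hence
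$$\|w\|_2\le r:=3S\sqrt{\delta/m}\le C_\delta\gamma .$$
Let $a$ be $\|w\|_1$ rounded up to a multiple of $\delta S$. For each $m$, the number of possible triples $(S,a,u_0)$ is at most
$$C_\delta\log(1/\epsilon)\binom dmC_\delta^m\le e^{3mL/2}.$$

**Step 2: The cost of clearing the slab.** We claim that w.h.p. all these stable neurons satisfy
$$n\big(\Psi(\gamma,b)-\delta\gamma^3\big)<2L\big(a+5\sqrt\delta\,S\big)^2. \tag{B.9}$$
Fix $(m,S,a,u_0)$, and let $W=aB_1\cap rB_2$. Choose a unit vector $e$ whose span contains $u_0$. Let $\Pi$ be the projection onto $e^\perp$, and put $t=Xe$. We can write $X=te^\top+A\Pi$, with $A$ standard Gaussian and independent of $t$.

Conditionally on $t$, apply Lemma B.1(i) to the closed set of pairs
$$\big(\Pi u,\ (e^\top u)t+b\mathbf 1-z\big),$$
where $u\in u_0+W$ is a unit vector, $b\in[-M,M]$ violates (B.9), and $\min_k|z_k|\ge\gamma$. Average over $t$. The probability of a violation is then at most twice the probability that some such $(u,b)$ satisfies
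$$\Big(\sum_k(\gamma-|\chi_k|)_+^2\Big)^{1/2}\le\sup_{w\in W}h^\top\Pi w,\qquad\chi_k=(e^\top u)t_k+\|\Pi u\|_2\,g_k+b. \tag{B.10}$$

By Jensen's inequality, inserting $\Pi$ does not increase the expectation in (B.3). By concentration, with probability at least $1-e^{-2mL}$, the right side of (B.10) is at most
$$a\sqrt{2L}+r/\epsilon+2r\sqrt{mL}<\sqrt{2L}\,\big(a+5\sqrt\delta\,S\big).$$
Here we used $2r\sqrt{mL}=6S\sqrt{\delta L}$ and $r/\epsilon\le C_\delta S=o(S\sqrt L)$.

For the left side, the points $(t_k,g_k)$ are i.i.d. standard Gaussian in the plane. For $s\le\gamma$, the condition $|\chi_k|<s$ describes a strip of measure at most $\gamma$. Apply (B.4) to planar strips, with deviation parameter $\delta\sqrt\gamma$. Except with probability $n^Ce^{-\delta^2n\gamma/4}$, simultaneously for all $(u,b)$,
$$\sum_k(\gamma-|\chi_k|)_+^2=\int_0^\gamma2(\gamma-s)\,\#\{k:|\chi_k|<s\}\,ds\ \ge\ n\big(\Psi(\gamma,b)-\delta\gamma^3\big).$$
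We have $n\gamma\ge n\epsilon\Lambda\ge L/\epsilon^2\ge mL/\delta^3$, and also $n\gamma\ge n\epsilon\ge\sqrt n$. The exceptional probability is therefore at most $e^{-2mL}$.

These two bounds rule out (B.10) when $b$ violates (B.9). Each tuple thus fails with probability at most $4e^{-2mL}$, and a union bound proves the claim.

**Step 3: Optimizing over $S$.** For $\gamma\le C$ and $|b|\le M$, we have $\Psi(\gamma,b)\ge c\gamma^3$. Take $\delta\le c/2$. Since $a\le3S$, (B.9) gives $S\le C\Lambda$. In particular, $\gamma\to0$ and $\|w\|_2\to0$.

We may now substitute (B.1) into (B.9). Using $a\le\|w\|_1+\delta S$ and $n\varphi(b)\gamma^3/(3L)=4S^3/(27\Lambda_b)$, we obtain
$$\|w\|_1\ge\sqrt{\frac{4S^3}{27\Lambda_b}}-C\sqrt\delta\,\Lambda .$$
The function $S-\sqrt{4S^3/(27\Lambda_b)}$ has maximum $\Lambda_b$, attained at $S=3\Lambda_b$. Therefore
$$\|u_0\|_1\le(1+\delta)S-\|w\|_1\le(1+C\sqrt\delta)\Lambda_b .$$
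For small enough $\delta$, the vector $\bar u=u_0/\|u_0\|_2$ has the required properties. $\square$

### B.5 Proof of Theorem 2.1(b) in Regime II

Reserve the $d'=\lfloor d/2\rfloor$ coordinates on which $\bar u$ is smallest in magnitude, and set them to zero to obtain $u_0$. Then $\|u_0-\bar u\|_2\le C\Lambda/\sqrt d=C\epsilon\Lambda/\kappa\to0$. Put $z_k=u_0^\top x_k+b$, and define $A$ as in Step 3 of B.3. Let
$$\gamma=3\epsilon\Lambda_b,\quad v_k=\gamma-|z_k|,\quad a=(2+\eta)\Lambda_b,\quad m=\lceil L/\epsilon^2\rceil,\quad\rho=a/\sqrt m=o(\gamma).$$
We apply Lemma B.1(ii), conditionally on $z$, with $W=aB_1\cap\rho B_2$.

Let $w$ equal $(a/m)\operatorname{sgn}h_i$ on the $m$ coordinates with largest $|h_i|$, and zero elsewhere. Then $w\in W$ and $\|w\|_2=\rho$. Note that $d'/m=e^{(1-o(1))L}$. For any fixed $\theta\in(0,1)$, the number of $i$ with $|h_i|\ge\sqrt{2\theta L}$ is therefore binomial with mean much larger than $m$. Hence, in probability,
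$$h^\top w\ge(2+\eta-o(1))\Lambda_b\sqrt{2L}.$$

The variables $(v_k-\rho g_k)_+^2$ are i.i.d. Since $\rho=o(\gamma)$ and $\|u_0\|_2\to1$, their mean is $(\frac23+o(1))\varphi(b)\gamma^3$ and their second moment is $O(\gamma^5)$. As $n\gamma\to\infty$, Chebyshev's inequality gives, in probability,
$$\|(v-\rho g)_+\|_2=(1+o(1))\sqrt{\tfrac23n\varphi(b)\gamma^3}=(2+o(1))\Lambda_b\sqrt{2L}.$$

Thus w.h.p. some $w\in W$ satisfies $Aw\ge v$. The vector $u=u_0+w$ has $|u^\top x_k+b|\ge\gamma$ for all $k$, and $\|u\|_1\le3\Lambda_b=\gamma/\epsilon$. So $(u,b)$ is stable, and $\|u-\bar u\|_2+\epsilon\|u\|_1=o(1)$. Uniformity follows as before. $\square$

### B.6 Proof of Theorem 3.1

Let $R=\ell(0)/\beta$. Any network at least as good as zero has $\|f\|\le R$. Let $\mathcal F$ consist of the networks with $\|f\|\le2R$ whose neurons satisfy $\epsilon\|u\|_1\le3\|(u,b)\|_2$. Symmetrization, contraction for $\ell$ and for the ReLU, and Lemma B.2 give
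$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_k\ell(y_kf(x_k))-\mathbb E\,\ell(yf(x))\Big|\to0. \tag{B.11}$$

Fix a small $\eta'<\min\{\eta,1/2\}$, and put $M=1/\eta'$. Normalize all neurons to $\|(u,b)\|_2=1$. Moving each neuron by at most $\eta'$ changes the population objective by at most $(\operatorname{Lip}\ell+\beta)R\eta'$. A neuron with $|b|>M\|u\|_2$ is within $\eta'$ of $(0,b)$, which is stable and obeys every cap. We make this replacement in both arguments below.

*Lower bound.* W.h.p. the optimal stable network belongs to $\mathcal F$, by Lemma B.2. Its adversarial loss is at least its clean loss, so (B.11) bounds its population objective by $p_{\rm cvx}+o(1)$. By Theorem 2.1(a), each remaining neuron is within $\eta'$ of one obeying the cap $(1+\eta')\Lambda$. Hence $q((1+\eta)\Lambda)\le p_{\rm cvx}+O(\eta')$ w.h.p.

*Upper bound.* Take a deterministic network with $\|f\|\le R$ that is $\eta'$-optimal for $q((1-\eta)\Lambda)$. Replace each remaining neuron by the stable neuron of Theorem 2.1(b), suitably rescaled, or delete it if there is none. By uniformity, the deleted $|\alpha_j|$ have expected sum $o(1)$. The new network is stable and lies in $\mathcal F$. Its neurons have $\epsilon\|u\|_1\le\eta'$, so an attack changes its output by at most $R\eta'$. By (B.11), $p_{\rm cvx}\le q((1-\eta)\Lambda)+O(\eta')$ w.h.p.

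The implied constants depend only on $\ell$ and $\beta$, so a small $\eta'$ proves both bounds. $\square$

### B.7 Proofs of Corollaries 3.2 and 3.3

**Corollary 3.2.** At $\epsilon=t\,\epsilon_{\rm tight}$, Assumption A holds in Regime I, with $\lambda\sim\log(n/d)$ and $\Lambda\sim\sqrt d/t$. Here $\mathcal F$ places no restriction on the neurons. By (B.11), $p_{\rm adv}\ge q(\infty)-o(1)$ at every radius. For $t<1$ the cap is vacuous, so Theorem 3.1 and monotonicity in $\epsilon$ give (a).

For (b), put $\omega=\mathbf 1/\sqrt d$ and $F(s)=\mathbb E[f(x)\mid\omega^\top x=s]$. Jensen's inequality and symmetry give
$$\mathbb E(1-yf(x))_+\ge\mathbb E\Big(1-\frac{F(|\zeta|)-F(-|\zeta|)}2\Big)_+. \tag{B.12}$$
Suppose that all allowed normalized neurons satisfy $|\omega^\top u|\le\theta$.

Without biases, $F(s)-F(-s)=s\sum_j\alpha_j\omega^\top u_j\le s\theta\|f\|$ for $s\ge0$. The objective is therefore at least $V(\beta/\theta)$. For a cap $A\in[1,\sqrt d]$, we may take $\theta=A/\sqrt d$. To attain the bound, choose a unit vector $u\ge0$ with $\|u\|_1=A$, and average $(u^\top x)_+-(-u^\top x)_+$ over the cyclic shifts of $u$. This represents $\theta\,\omega^\top x$ at cost $2$. Hence $q(A)=V(\beta\sqrt d/A)$, and Theorem 3.1 gives $p_{\rm cvx}\to V(t\beta)$.

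An attack changes the two-neuron network $s\,\omega^\top x$ by at most $s\kappa$. Thus $p_{\rm adv}\le V(\beta)+o(1)$ whenever $\kappa\to0$. In the bias-free model, this matches $q(\infty)=V(\beta)$.

With biases, $F$ is $\theta\|f\|$-Lipschitz, so (B.12) bounds the objective below by $V(\beta/(2\theta))$. For small $\eta$ we have $(1+\eta)\Lambda\le\sqrt{d/t}$, and we may take
$$\theta=\theta(t)=\sup_{z\in\mathbb R}\frac{\min\{1,\ t^{-1/2}e^{z^2/2}\}}{\sqrt{1+z^2}}<1 .$$
On the other hand, $(s\,\omega^\top x+1)_+-1$ has cost at most $s+2$ and hinge loss $(1-s|\omega^\top x|)_+$. Thus $p_{\rm adv}\le V(\beta/2)+2\beta+o(1)$. Since $V(\beta)\sim c\sqrt\beta$, the gap is bounded away from zero for small $\beta$.

Finally, $\theta(t)\to0$ as $t\to\infty$. Monotonicity in $\epsilon$ then gives (c) in both models. $\square$

**Corollary 3.3.** Put $\epsilon=t\epsilon_0$ with $t>0$ fixed. If $d\ll n^{2/3}$, Assumption A holds in Regime I, with $\lambda\sim\log(n/d^{3/2})$ and $\Lambda\to1/t$. If $d\gg n^{2/3}$, it holds in Regime II, with $L\sim\log(d/n^{2/3})$ and $\Lambda\to1/t^3$.

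For $t<1$, Theorem 2.1(b) applied to a coordinate vector gives a nonzero stable bias-free neuron. For $t>1$, Theorem 2.1(a) excludes one, since every unit vector has $\ell_1$ norm at least $1$.

With biases, the cap forces $|b|/\|u\|_2\to\infty$ as $t\to\infty$, so the allowed normalized neurons approach constants. Theorem 3.1 and monotonicity give the lower bound on $p_{\rm cvx}$. Constant networks are always feasible, which gives the upper bound. $\square$

### B.8 Proof of Theorem 4.1

By a union bound, it suffices to treat one draw. Put $e=a/\|a\|_2$, $t_k=e^\top x_k$, and $x_k^\perp=x_k-t_ke$. Given $a$, the $r_k$, and the $t_k$, the vectors $\sigma_kx_k^\perp$ are i.i.d. standard Gaussian in $e^\perp$. Fix $\tau$ with $\exp(-\tau^2/4)=1/32$, and let $\gamma=\epsilon\sqrt d/(8\tau)$.

For large $C$, the following statements hold together except with probability $C\exp(-cd)$.

1. Every unit $u$ has $\sum_k|u^\top x_k|\ge n/2$. Indeed, the largest deviation from the mean $n\sqrt{2/\pi}$ has expectation $O(\sqrt{nd})$ and is $\sqrt n$-Lipschitz in $X$.
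2. We have $\sum_k|t_k|\le n$ and $\|\sum_k\sigma_kx_k^\perp\|_2\le2\sqrt{nd}\le n/8$.
3. Every unit $u$ has $|e^\top u|\le2\tau\|u\|_1/\sqrt d+1/8$. This follows from (B.2), since $\|a\|_2\ge\sqrt d/2$ and $\|(|a|-\tau)_+\|_2\le\sqrt d/16$ by concentration.
4. At least $10d$ indices have $|t_k|<\gamma$, and their vectors $\sigma_kx_k^\perp$ lie in no open halfspace through the origin. The count has mean at least $\frac n2\min\{\gamma,1\}\ge20d$. By Wendel's formula [16], the halfspace event for $10d$ such vectors has probability $2^{1-10d}\sum_{i\le d-2}\binom{10d-1}i$.

Suppose that a unit vector $u$ is feasible for this pattern. By statements 1 and 2,
$$\frac n2\le\sum_k\sigma_ku^\top x_k\le n|e^\top u|+\frac n8 .$$
Statement 3 then gives $\|u\|_1\ge\sqrt d/(8\tau)$, so $\sigma_ku^\top x_k\ge\gamma$ for all $k$. Hence $\sigma_ku^\top x_k^\perp>0$ whenever $|t_k|<\gamma$, contradicting statement 4.

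For the converse, we have $\sigma_k=\operatorname{sgn}t_k$. Take instead $\gamma=2\epsilon\sqrt d=o(d/n)$ and $v_k=\gamma-|t_k|$. Then $\mathbb E\|(v-\gamma g)_+\|_2^2\le Cn\gamma^3=o(\gamma^2d)$. Apply Lemma B.1(ii) in $e^\perp$, with $W=\gamma B_2$ and test vector $\gamma h/\|h\|_2$. W.h.p., some $w\in W$ satisfies $\sigma_k(e+w)^\top x_k\ge\gamma$ for all $k$. Since $\epsilon\|e+w\|_1\le2\epsilon\sqrt d=\gamma$, the nonzero vector $e+w$ is feasible. $\square$
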